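# A Short Proof of the Lee–Margot Description of Binary-Encoded Path Colorings

Claude

*Autonomous unpublished manuscript*

Lee and Margot proved that, when colors are strings of $n\ge 2$ bits, the convex hull of the proper edge colorings of a path is described by the switched walk inequalities and the simple bounds. We give (i) a short, self-contained proof of this theorem, valid for all $n\ge1$, by a single induction along the path, and (ii) a proof, by the same induction, that this system for paths is totally dual integral.

*Key words:* integer programming; binary encoding; edge coloring; dynamic programming; total dual integrality

## 1. Introduction

Let $P$ be a path whose edges are numbered $1,\dots,m$ in order. Let $n$ be a positive integer, and let $N:=\{0,\dots,n-1\}$. A *color* is an element of $\{0,1\}^N$. A matrix $X\in\mathbb R^{E(P)\times N}$ has rows $x_1,\dots,x_m$ and entries $x_i^j$. It is a *proper coloring* if its rows are colors and $x_i\ne x_{i+1}$ for all $i<m$. The convex hull of the proper colorings is the *$n$-bit edge coloring polytope* $Q_n(P)$.

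Lee (2002) introduced this formulation for general graphs and described the polytope for two adjacent edges. Lee and Margot (2004) announced that, for every path and every $n\ge2$, the polytope is described by their *switched walk inequalities* and the bounds $\mathbf 0\le X\le\mathbf 1$. The proof appeared in Lee and Margot (2007, Theorem 3), and we know of no other. It determines the coefficients of an arbitrary facet through five lemmas. The last of these uses the two-edge description, eight cases of color patterns on three consecutive edges, and counts of affinely independent points.

Our proof needs no facets, no dimension arguments, and no earlier description of a polytope. We show directly that a point satisfying the inequalities costs at least as much as a cheapest proper coloring. To do so, we cut the cost of each edge into unit levels. Each level that matters starts, extends, or finishes a switched walk.

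Several ingredients come from earlier work. Lee and Margot (2007) read a switched walk as a sequence of forced colors in their Example 1, and they compare best and second-best colorings of a subpath in their Lemma 7. Angulo et al. (2015) use the fact that only the few cheapest colors of each row matter to solve the binary all-different problem. The derivation of linear descriptions from dynamic programs is studied by Wolsey (1977) and Martin et al. (1990). Cutting a cost vector into levels is familiar from the dual solution of the greedy algorithm (Edmonds 1970). Our contribution is the invariant of Lemma 3 and its level-by-level proof.

In Section 2, we define the inequalities and prove the theorem. In Section 3, we show that the proof also yields integral dual solutions.

We close this section with some notation. For disjoint $S,S'\subseteq N$, the *face* of $(S,S')$ is the set $F$ of colors that are $0$ on $S$ and $1$ on $S'$. A face determines its pair, so for $x\in\mathbb R^N$ we may put
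$$d(x,F):=\sum_{j\in S}x^j+\sum_{j\in S'}(1-x^j).$$
Lee and Margot write $\mathbf x_e(S,S')$ for $d(x_e,F)$. We abbreviate $d(x,\{a\})$ to $d(x,a)$. The function $d(\cdot,F)$ is nonnegative on $[0,1]^N$. It is $0$ at the colors in $F$ and at least $1$ at all other colors. Two colors are *adjacent* if they differ in exactly one bit, or equivalently, if they form a two-element face.

## 2. Switched Walk Inequalities

Let $f_1,\dots,f_r$, with $r\ge2$, be the edges of a walk in $P$. Successive edges are understood to be distinct, as validity requires, so the walk is a subpath traversed in one of its two directions. For $i=1,\dots,r$, let $S_i$ and $S_i'$ be disjoint subsets of $N$. An index is *present* at position $i$ if it lies in $S_i\cup S_i'$, and *missing* otherwise. These data form a *switched walk* if the following hold:

(a) No index is missing at positions $1$ and $r$, and exactly one index $j_i$ is missing at each other position $i$.

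(b) Each pair $(S_{i+1},S_{i+1}')$ arises from $(S_i,S_i')$ by putting the missing index, if any, into one of the two sets and then deleting at most one index.

(c) If $j$ is present at positions $t<t'$ and missing at all positions between them, then $j$ is on the same side (primed or unprimed) at $t$ and $t'$ if and only if $t'-t-1$ is even.

With $F_i$ denoting the face of $(S_i,S_i')$, the associated *switched walk inequality* is
$$\text{(SWI)}\qquad \sum_{i=1}^r d(x_{f_i},F_i)\ge1 .$$

**Theorem 1** (Lee and Margot 2007, for $n\ge2$). *For every path $P$ and every $n\ge1$, the polytope $Q_n(P)$ is the set of matrices $X$ that satisfy $\mathbf 0\le X\le\mathbf 1$ and all SWIs.*

We use three lemmas. The first only rewrites the definition. A *chain ending at $(k,b)$* is a sequence of colors $A=(a_p,\dots,a_k)$, with $1\le p\le k\le m$ and $a_k=b$, in which consecutive colors are adjacent. Its *value* is the affine function
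$$v_A(X):=d(x_p,a_p)+\sum_{i=p+1}^{k}d\bigl(x_i,\{a_{i-1},a_i\}\bigr).$$

**Lemma 1.** *The SWIs for $P$ are exactly the inequalities*
$$v_A(X)+d(x_{k+1},b)\ge1,\tag{1}$$
*where $A$ is a chain ending at $(k,b)$ and $k<m$. They are valid for $Q_n(P)$.*

*Proof.* Take pairs satisfying (a), and let $F_1=\{a_1\}$. For $1<i<r$, obtain $a_i$ from $a_{i-1}$ by flipping bit $j_i$, and put $a_r:=a_{r-1}$. Each bit is flipped once at every position where it is missing. Hence (c) holds if and only if $a_i\in F_i$ for all $i$, that is, if and only if the faces are
$$\{a_1\},\ \{a_1,a_2\},\ \dots,\ \{a_{r-2},a_{r-1}\},\ \{a_{r-1}\}.$$
Conversely, for any colors $a_1,\dots,a_{r-1}$ with consecutive ones adjacent, this list satisfies (a) and therefore (c). It also satisfies (b): complete the $i$th pair to the pair of $\{a_i\}$, and then delete $j_{i+1}$ if $i+1<r$. Reversing such a list gives another one, so the direction of the walk is irrelevant. This proves the first assertion.

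If a proper coloring violates (1), then every term of (1) vanishes. Thus $x_p=a_p$, and properness forces $x_i=a_i$ for $i=p+1,\dots,k$ in turn. But then $x_{k+1}=b=x_k$, a contradiction. □

By a *cost function* we mean an affine function on $\mathbb R^N$ with integer coefficients whose minimum over the colors is $0$.

**Lemma 2.** *Let $w$ be a cost function, let $s\ge0$ be an integer, and let $L_t$ be the set of colors $b$ with $w(b)\le t$. If $|L_t|\le2$ for $t=0,\dots,s-1$, then these sets are faces, and*
$$w(x)\ge\sum_{t=0}^{s-1}d(x,L_t)\qquad\text{for all }x\in[0,1]^N.$$

*Proof.* The statement is unchanged by complementing a coordinate, so we may assume that $w(x)=\sum_j c_jx^j$ with integers $c_j\ge0$. Let $0\le t<s$. The set $L_t$ contains $\mathbf 0$, and it contains the $j$th unit vector whenever $c_j\le t$. So at most one $j$ has $c_j\le t$, and $L_t$ is the face on which all bits with $c_j>t$ are zero. Consequently,
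$$\sum_{t=0}^{s-1}d(x,L_t)=\sum_{t=0}^{s-1}\ \sum_{j:\,c_j>t}x^j=\sum_j\min\{c_j,s\}\,x^j\le w(x).\qquad\square$$

Now fix a matrix $X$ satisfying the bounds and the SWIs. Let $\lambda_k(b)\ge0$ be the minimum of $v_A(X)$ over the chains $A$ ending at $(k,b)$. A chain can be started, extended by one color, or finished as in (1). For $k\ge1$ in (2) and $k\ge2$ in (3) and (4), this gives
$$d(x_k,b)\ge\lambda_k(b),\tag{2}$$
$$\lambda_{k-1}(a)+d(x_k,\{a,b\})\ge\lambda_k(b)\quad\text{for adjacent }a,b,\tag{3}$$
$$\lambda_{k-1}(a)+d(x_k,a)\ge1.\tag{4}$$

Fix also cost functions $w_1,\dots,w_m$, one for each edge. Let $z_k(b)$ be the least total cost of a proper coloring of edges $1,\dots,k$ that gives color $b$ to edge $k$. Choose a color $b_k$ minimizing $z_k$, and define the optimum and the *gap* by
$$\alpha_k:=z_k(b_k),\qquad g_k:=\min_{b\ne b_k}z_k(b)-\alpha_k .$$
Both are nonnegative integers.

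**Lemma 3.** *With $X$ and $w_1,\dots,w_m$ as above, for $k=1,\dots,m$,*
$$\sum_{i=1}^k w_i(x_i)\ \ge\ \alpha_k+g_k\,\lambda_k(b_k).$$

*Proof.* We use induction on $k$. Write $a:=b_{k-1}$, $g:=g_{k-1}$, and $\lambda:=\lambda_{k-1}(a)$. For $k=1$, take $\alpha_0=g=\lambda=0$ and let $a$ be any color. Put $u:=\alpha_k-\alpha_{k-1}$. It suffices to prove that
$$w_k(x_k)+g\lambda\ \ge\ u+g_k\,\lambda_k(b_k).\tag{5}$$

If edge $k$ has color $b$, then the cheapest compatible coloring of the earlier edges costs $\alpha_{k-1}$ when $b\ne a$, and $\alpha_{k-1}+g$ when $b=a$. Hence
$$h(b):=z_k(b)-\alpha_{k-1}=\begin{cases}w_k(b),& b\ne a,\\ w_k(b)+g,& b=a.\end{cases}$$
The two smallest values of $h$, counted with multiplicity, are $u=h(b_k)\ge0$ and $s:=u+g_k$.

For each *level* $t=0,\dots,s-1$, compare the sets of colors
$$L_t:=\{b: w_k(b)\le t\}\qquad\text{and}\qquad H_t:=\{b:h(b)\le t\}.$$
We have $H_t=\varnothing$ for $t<u$, and $H_t=\{b_k\}$ for $t\ge u$. Call $t$ *blocked* if $w_k(a)\le t<w_k(a)+g$. At a blocked level, $L_t=H_t\cup\{a\}$ and $a\notin H_t$. At any other level, $L_t=H_t$. In particular $|L_t|\le2$, so Lemma 2 applies. As at most $g$ levels are blocked, we obtain
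$$w_k(x_k)+g\lambda\ \ge\ \sum_{t=0}^{s-1}\sigma_t,\qquad\text{where}\quad \sigma_t:=\begin{cases}\lambda+d(x_k,L_t),& t\text{ blocked},\\ d(x_k,L_t),&\text{otherwise.}\end{cases}$$
There are three kinds of level.

*Start.* If $t\ge u$ and $t$ is not blocked, then $L_t=\{b_k\}$. So $\sigma_t\ge\lambda_k(b_k)$ by (2).

*Extend.* If $t\ge u$ and $t$ is blocked, then $L_t=\{a,b_k\}$ is a two-element face. So $\sigma_t\ge\lambda_k(b_k)$ by (3).

*Finish.* If $t<u$, then $H_t$ is empty, while $L_t$ contains a color of cost $0$. Thus $t$ is blocked and $L_t=\{a\}$. So $\sigma_t\ge1$ by (4).

When $k=1$ no level is blocked, so (3) and (4) are not used. There are $u$ levels with $t<u$ and $g_k$ levels with $t\ge u$, and summing over them gives (5). □

*Proof (Theorem 1).* The inequalities are valid by Lemma 1. Suppose that $X$ satisfies them and $X\notin Q_n(P)$. Because $Q_n(P)$ is a rational polytope, some linear function with integer coefficients is smaller at $X$ than at every proper coloring. After adding a constant, we can write this function as $\sum_i w_i(x_i)$ with cost functions $w_i$. Then $\sum_i w_i(x_i)<\alpha_m$, which contradicts Lemma 3 for $k=m$. □

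## 3. Total Dual Integrality

A rational linear system is *totally dual integral* if, for every integer objective with a finite optimum, the dual linear program has an integral optimal solution (Edmonds and Giles 1977). The proof of Lemma 3 uses one chain per level, and it yields such a solution if we record the chains themselves instead of their least value.

**Theorem 2.** *For every path $P$ and every $n\ge1$, the system consisting of the SWIs and $\mathbf 0\le X\le\mathbf 1$ is totally dual integral.*

*Proof.* Up to an additive constant, an integer objective to be minimized is $\sum_i w_i(x_i)$ with cost functions $w_i$. The quantities $\alpha_k$, $b_k$, and $g_k$ do not depend on $X$, which we now treat as a variable. Call the functions $x_i^j$ and $1-x_i^j$ *literals*. We claim that $\sum_{i\le k}w_i(x_i)$ is identically a sum, with repetitions allowed, of

(i) $\alpha_k$ left-hand sides of SWIs,

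(ii) $g_k$ values of chains ending at $(k,b_k)$, and

(iii) some literals.

For $k=0$, all three sums are empty. For the step from $k-1$ to $k$, we use the notation in the proof of Lemma 3. The computation in Lemma 2 shows that $w_k(x_k)$ equals $\sum_{t=0}^{s-1}d(x_k,L_t)$ plus a sum of literals. Assign to each blocked level its own member of the list of $g$ chains from step $k-1$, and add the value of that chain to $d(x_k,L_t)$. The values of the unassigned chains are sums of literals. Each of the $u$ finishing levels now gives the left-hand side of an SWI. Each of the $g_k$ starting or extending levels gives the value of a chain ending at $(k,b_k)$. This proves the claim.

For $k=m$, expand the remaining chain values into literals. The inequality $\sum_i w_i(x_i)\ge\alpha_m$ is then a nonnegative integer combination of SWIs and bounds. Some proper coloring attains equality, so the multipliers form an optimal dual solution. □

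**Example 1.** Let $n=2$ and $m=3$, write a color $b$ as $b^0b^1$, and take
$$w_1(x)=2x^0+2x^1,\qquad w_2(x)=x^0+3x^1,\qquad w_3(x)=(1-x^0)+x^1 .$$
Edge 1 starts two chains with color $00$. On edge 2, level $0$ finishes one of them and level $1$ extends the other to $10$. Edge 3 finishes the latter. The resulting SWIs are
$$(x_1^0+x_1^1)+(x_2^0+x_2^1)\ge1,\qquad (x_1^0+x_1^1)+x_2^1+\bigl((1-x_3^0)+x_3^1\bigr)\ge1 .$$
Adding them to $x_2^1\ge0$ shows that the total cost is at least $2$. The coloring $(00,10,00)$ attains this bound.
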